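# Linear Formulations as Strong as LCUT: Quasi-Polynomial Size Suffices for Districting on Outerplanar Graphs but Not on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validi, Buchanan, and Lykhovyd (2022) compared four ways to impose contiguity in the Hess districting model. Their cut-based model CUT has a polynomial-size flow counterpart. For their strongest model, LCUT, they gave no counterpart and proved that separation is NP-hard on outerplanar graphs. This does not rule out a small model that is *stronger* than LCUT, and we ask how large such a model must be. On outerplanar graphs, $n^{O(\log n)}$ linear inequalities suffice, regardless of the populations. On graphs that are both series-parallel and 2-outerplanar, some instances with binary-encoded populations require $2^{n^{\Omega(1)}}$ inequalities. The lower bound is unconditional, allows arbitrary auxiliary variables, and holds when district populations must agree to within 1%. When the population limit is at most $n^\gamma$ for a large constant $\gamma$, the same construction gives the bound $n^{\Omega(\sqrt\gamma)}$.

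**Keywords:** political redistricting • contiguity • length-bounded cuts • extended formulations • series-parallel graphs

## 1. Introduction

A districting plan divides a state into contiguous districts of nearly equal population. The integer program of Hess et al. (1965) handles population balance but leaves contiguity to additional constraints. Validi et al. (2022) analyzed four choices for these constraints. They showed that the separator model CUT of Oehrlein and Haunert (2017) is the projection of a polynomial-size flow model, MCF. They also introduced a stronger model, LCUT, based on the fact that a path inside a district has population at most the limit $U$.

Does any small model do for LCUT what MCF does for CUT? Validi et al. proved that separation over LCUT is NP-hard even on outerplanar graphs, which suggests a negative answer. However, a modeler has no reason to insist on the LCUT polytope itself. Any relaxation that lies inside it and keeps all feasible plans would serve, and hardness of separation says nothing about those relaxations.

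We prove three results, where $n$ is the number of land parcels.

1. On outerplanar graphs, a linear model *equivalent* to LCUT can require size $2^{\Omega(\sqrt n)}$ (Proposition 1). This follows quickly from known results on knapsack polytopes.
2. On every outerplanar graph, there is nevertheless a linear model *at least as strong* as LCUT of size $n^{O(\log n)}$ (Theorem 1).
3. On graphs that are both series-parallel and 2-outerplanar, a linear model at least as strong as LCUT can require size $2^{n^{\Omega(1)}}$ when populations are encoded in binary. It can require size $n^{\Omega(\sqrt\gamma)}$ when $U\le n^\gamma$ (Theorem 2 and Corollary 1).

Thus quasi-polynomial size suffices for all $j$-outerplanar instances if and only if $j=1$. The hard graphs are simple to describe. The reduction of Validi et al. uses one chain of four-cycles, and we join copies of such a chain in parallel and in series.

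## 2. Background and Literature Review

### 2.1. Related Work

Length-bounded cuts and flows were studied by Baier et al. (2010). The usual way to imply all length-bounded cut inequalities is a layered network (Gouveia 1998), whose size grows linearly with the length bound.

Yannakakis (1991) related formulation size to nonnegative factorizations of slack matrices. Pokutta and Van Vyve (2013) showed that some knapsack polytopes with $r$ items need extended formulations of size $2^{\Omega(\sqrt r)}$. Such bounds concern one specific polytope and do not apply when a stronger relaxation is allowed.

Hrubeš (2012) connected relaxations of the latter kind with monotone formulas; see also Fiorini et al. (2021). The closest positive result is due to Bazzi et al. (2018), who gave a quasi-polynomial relaxation that implies all uncapacitated knapsack cover inequalities. In our terms, this covers a single chain of four-cycles. Like them, we use a theorem of Beimel and Weinreb (2006): every threshold function with $r$ inputs and positive integer weights has a monotone formula of size $r^{O(\log r)}$. Göös et al. (2018) proved exponential lower bounds for slack matrices of the same type, but theirs arise from parity constraints rather than paths.

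Our lower bound borrows several tools from communication complexity. Lemma 5 is the density-restoring partition of Göös et al. (2020), and Lemma 8 is a version of the full range lemma of Lovett et al. (2022). The dimension count in Lemma 7 adapts the rank arguments of Pitassi and Robere (2018) and de Rezende et al. (2020). Lemma 9 rests on the latter authors' connection between Nullstellensatz degree and reversible pebbling. The main new ingredient is Lemma 6, which moves population between parts of a path in a way that a small formulation cannot detect.

### 2.2. Notation and Problem Definition

An instance consists of a graph $G=(V,E)$ on $n$ vertices, nonnegative integer populations $p_v$, bounds $L$ and $U$, and a number $k$. A *feasible plan* partitions $V$ into $k$ connected districts, each having a designated center and a population in $[L,U]$.

A graph is *outerplanar* if it has a plane drawing with every vertex on the outer face. It is *$j$-outerplanar* if it has a plane drawing that vanishes after the vertices of the outer face are removed $j$ times. It is *series-parallel* if it has no $K_4$ minor. We write $[\,\cdot\,]$ for the indicator of a condition.

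### 2.3. The Hess Model

Let $x_{ij}=1$ when vertex $i$ is assigned to center $j$. The polytope $\mathcal P_{\rm HESS}$ consists of all $x\ge0$ such that

$$\sum_j x_{ij}=1\ \ \forall i,\qquad \sum_j x_{jj}=k,\qquad Lx_{jj}\le\sum_i p_ix_{ij}\le Ux_{jj}\ \ \forall j,\qquad x_{ij}\le x_{jj}\ \ \forall i,j.$$

## 3. Contiguity Models

### 3.1. LCUT

For distinct vertices $a$ and $b$, a set $C\subseteq V\setminus\{a,b\}$ is a *length-$U$ $a,b$-separator* if every $a,b$-path in $G-C$ has population greater than $U$. The polytope $\mathcal P_{\rm LCUT}$ consists of all $x\in\mathcal P_{\rm HESS}$ that satisfy

$$x_{ab}\le\sum_{c\in C}x_{cb}\tag{1}$$

for every such triple $(a,b,C)$.

**Definition 1.** A system of linear equations and inequalities in $x$ and any auxiliary variables is *as strong as LCUT* if its projection onto $x$ contains every feasible plan and is contained in $\mathcal P_{\rm LCUT}$. Its *size* is its number of inequalities.

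**Proposition 1.** *There are outerplanar instances, with $L=0$, for which every linear system whose projection equals $\mathcal P_{\rm LCUT}$ has size $2^{\Omega(\sqrt n)}$.*

The proof is in Appendix A.

**Remark 1.** A layered network gives a system of size $O(n^3(U+1))$ that is as strong as LCUT on planar graphs. Make one copy of each vertex for each value of the accumulated population, up to $U$. For each pair $(a,b)$, send $x_{ab}$ units of flow from $a$ to $b$, with at most $x_{vb}$ units entering the copies of each $v$. Every flow path meets every length-$U$ $a,b$-separator, so (1) holds.

### 3.2. FORM

A *monotone formula* $F$ on $V$ is built from the variables $[v\in Z]$ and the constants 0 and 1 by using $\wedge$ and $\vee$. It takes a value $F(Z)$ on each $Z\subseteq V$. Define a cone $\mathcal K(F)$ of pairs $(w,\omega)\in\mathbb R_+^V\times\mathbb R_+$ as follows.

- The variable $[v\in Z]$ imposes $w_v\ge\omega$, the constant 0 imposes $\omega=0$, and the constant 1 imposes nothing.
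- $\mathcal K(F\wedge F')=\mathcal K(F)\cap\mathcal K(F')$.
- $\mathcal K(F\vee F')=\mathcal K(F)+\mathcal K(F')$.

Let $F_{ab}$ be a monotone formula such that $F_{ab}(Z)=1$ exactly when $G[Z]$ contains an $a,b$-path of population at most $U$. The FORM model is

$$x\in\mathcal P_{\rm HESS},\qquad \big((x_{vb})_{v\in V},\,x_{ab}\big)\in\mathcal K(F_{ab})\quad\forall a\ne b.$$

## 4. Analysis on Outerplanar Graphs

**Theorem 1.** *Every instance on an outerplanar graph has a linear system of size $n^{O(\log n)}$ that is as strong as LCUT.*

**Proof.** Combine Lemmas 1 and 3 below. □

**Lemma 1.** *FORM is as strong as LCUT. If each $F_{ab}$ has size at most $\sigma$, then FORM has size $O(n^3\sigma)$.*

**Proof.** Induction on $F$ gives three facts:

- $(w,0)\in\mathcal K(F)$ for all $w\ge0$;
- if $F(Z)=1$, then $(\chi^Z,1)\in\mathcal K(F)$, where $\chi^Z$ is the incidence vector of $Z$;
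- if $F(V\setminus C)=0$, then $\sum_{c\in C}w_c\ge\omega$ is valid for $\mathcal K(F)$.

The first two show that feasible plans satisfy FORM, and the third gives (1). Each leaf of a formula needs $O(n)$ inequalities, and each gate needs only equations. □

### 4.1. Reduction to a Ladder

Fix $a\ne b$. If they are adjacent, $F_{ab}$ is trivial, so assume they are not. In this section, subtract $p_a+p_b$ from $U$ and set $p_a=p_b=0$.

Place the vertices on a circle so that the edges are noncrossing chords. The vertices $a$ and $b$ divide the circle into *side* 0 and *side* 1, and they belong to both. A vertex that lies strictly between two adjacent vertices of the same side is on no chordless $a,b$-path. Deleting all such vertices does not change $F_{ab}$.

Every remaining edge either joins consecutive vertices of one side or is a *rung* between the interiors of the two sides. Add the artificial rungs $(a,a)$ and $(b,b)$, and number the rungs $1,\dots,r$ from $a$ to $b$. Then $r=O(n)$.

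For $1\le j<r$, consider the vertices of a side from rung $j$ to rung $j+1$, inclusive. Let $S_j(Z)\subseteq\{0,1\}$ be the set of sides on which these vertices form a path in $G[Z]$. Call $s=(s_0,\dots,s_r)$ *allowed* if $s_0=s_r=0$ and $s_j\in S_j(Z)$ for all other $j$.

Each allowed $s$ describes an $a,b$-walk in $G[Z]$. Conversely, every $a,b$-path in $G[Z]$ arises in this way. Indeed, the ends of a rung separate the vertices before it from those after it, so a path uses its rungs in increasing order.

Let $P_i(v)$ be the population of side $i$ from $a$ through $v$. If rung $j$ joins $u$ on side 0 to $v$ on side 1, set

$$\underline c_j=P_0(u)-P_1(v)-p_u,\qquad \overline c_j=P_0(u)-P_1(v)+p_v.$$

By telescoping, the walk described by $s$ has population $P_0(b)+\Phi(s)$, counting repeated vertices with multiplicity, where

$$\Phi(s)=\sum_{j=1}^r\ \max_{\underline c_j\le c_j\le\overline c_j}c_j(s_j-s_{j-1}).\tag{2}$$

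Hence $F_{ab}(Z)=1$ exactly when some allowed $s$ has $\Phi(s)\le U-P_0(b)$.

### 4.2. Formulation Size

For real $\theta$, define $\Phi^\theta$ by (2) with $[\underline c_j>\theta]$ and $[\overline c_j>\theta]$ in place of $\underline c_j$ and $\overline c_j$.

**Lemma 2.** *If an allowed $s$ exists, then $\min_s\Phi(s)=\int\min_s\Phi^\theta(s)\,d\theta$, where both minima are over allowed $s$.*

**Proof.** An allowed $s$ switches sides equally often in the two directions, so $\Phi(s)=\int\Phi^\theta(s)\,d\theta$. This proves "$\ge$".

For the converse, let each $s_j$ range over the convex hull of $S_j(Z)$. The minimum of (2) does not change, because $\Phi(s)$ is the average of $\Phi$ over the allowed roundings $([s_j>\rho])_j$ with $0<\rho<1$. By the minimax theorem, some $c$ with $\underline c\le c\le\overline c$ satisfies

$$\min_s\Phi(s)=\sum_{j=1}^{r-1}\ \min_{s_j\in S_j(Z)}s_j(c_j-c_{j+1}).$$

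The vector $c^\theta=([c_j>\theta])_j$ is a feasible choice in the definition of $\Phi^\theta$, so

$$\min_s\Phi^\theta(s)\ge\sum_{j=1}^{r-1}\ \min_{s_j\in S_j(Z)}s_j(c^\theta_j-c^\theta_{j+1}).$$

As a function of $\theta$, the difference $c_j^\theta-c_{j+1}^\theta$ does not change sign, and its integral is $c_j-c_{j+1}$. Integrating proves "$\le$". □

**Lemma 3.** *If $G$ is outerplanar, each $F_{ab}$ can be chosen to have size $n^{O(\log n)}$.*

**Proof.** Let $\theta_1<\dots<\theta_m$ be the distinct values among the $\underline c_j$ and $\overline c_j$. For $i<m$ and each integer $d$ with $-r\le d<r$, let $F_{i,d}(Z)=1$ when some allowed $s$ has $\Phi^{\theta_i}(s)\le d$. If an allowed $s$ exists, Lemma 2 gives

$$\min_s\Phi(s)=\sum_{i<m}(\theta_{i+1}-\theta_i)\Big(r-\sum_dF_{i,d}(Z)\Big).$$

Thus $F_{ab}$ is the conjunction of the conditions $S_j(Z)\ne\emptyset$ with a positive-weight threshold function of the $O(n^2)$ functions $F_{i,d}$.

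Each $F_{i,d}$ has a monotone formula of size $n^{O(\log n)}$. To build it, split the rungs in half, take a disjunction over the side used in the middle and the $O(r)$ possible contributions of the first half, and recurse on both halves. Substituting these formulas into the Beimel–Weinreb formula completes the proof. □

## 5. Analysis on Series-Parallel Graphs

**Theorem 2.** *There is a constant $c_0$ such that, for every integer $g\ge6$ and every prime $q\ge g^{c_0}$, some instance has the following properties:*

1. *$G$ is series-parallel and 2-outerplanar, and $q^2\le n\le q^3$;*
2. *$L\ge0.99\,U$ and $\log U=O(g^2\log q+g^5\log g)$;*
3. *every linear system that is as strong as LCUT has size at least $n^{g/7}$.*

Taking $q\le2g^{c_0}$ gives the first part of the next corollary. Fixing $g$ and letting $q$ grow gives the second.

**Corollary 1.** *Among instances with $L\ge0.99\,U$ on series-parallel, 2-outerplanar graphs, a linear system as strong as LCUT needs size $2^{n^{\Omega(1)}}$ for infinitely many instances with $\log U=O(n)$. For each sufficiently large constant $\gamma$, it needs size $n^{\Omega(\sqrt\gamma)}$ for infinitely many instances with $U\le n^\gamma$.*

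The proof of Theorem 2 occupies the rest of this section. From a small formulation we obtain an expression for the constant function 1. We then construct a linear functional that sends 1 to 1 and every term of the expression to 0.

### 5.1. The Instances

Let $h=6g+2$ and $N=h(h+1)/2$. Let $K$ be the least positive integer with

$$2^K\ge4N^2q^g(K+1)^{N^2},\tag{3}$$

and set $H=2^K$ and $B=2hK+\lceil\log_2N\rceil$. Then $K=O(g\log q+g^4\log g)$. For $c_0$ large enough,

$$\max\{N+1,\ K+1,\ B+2\}\le q^{1/20},\tag{4}$$

which also forces $q>2^{100}$.

**An auxiliary digraph.** The *pyramid* has a node $(i,j)$ for each $1\le j\le i\le h$, and its *apex* is $(1,1)$. For $i<h$, node $(i,j)$ receives an arc of *level* $2i-1$ from $(i+1,j)$ and an arc of level $2i$ from $(i+1,j+1)$. These two nodes are its *predecessors*. At every node, the incident pyramid arcs have distinct levels, and the entering arcs have higher levels than the leaving arcs.

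Number the nodes $1,\dots,N$. For each pair $u<v$, add an *extra arc* from $u$ to $v$ of level $2h-1$. The set $\mathcal A$ of all arcs has at most $N^2$ elements.

For $y\in\{0,\dots,H-1\}^{\mathcal A}$ and each node $u$, define

$$X_u(y)=\sum_{e\text{ entering }u}y_eH^{\operatorname{lev}(e)}+\sum_{e\text{ leaving }u}(H-1-y_e)H^{\operatorname{lev}(e)}.$$

Then $X_u(y)+1<2^B$, and the total $U_0=\sum_uX_u(y)$ does not depend on $y$.

**The contiguity graph.** A *lane* is a chain of $B$ four-cycles. It has *joints* $0,\dots,B$ of population zero. Joints $j$ and $j+1$ have two common neighbors: a *light* vertex of population zero and a *heavy* vertex of population $2^j$. These two vertices form *position* $j$. Traversals of a lane correspond, by binary expansion, to the integers in $[0,2^B)$.

Take hub vertices $o_0,\dots,o_N$, with $a=o_0$ and $b=o_N$. For each node $u$, create $q^2$ lanes, indexed by the plane $\mathbb F_q^2$. Join the first joint of each lane to $o_{u-1}$ and its last joint to $o_u$. These lanes form *bundle* $u$.

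Give $a$ population $100\cdot2^B$, and give the other hubs population zero. Set $U=p_a+U_0$ and $L=U-2^B$. Attach a leaf of population $L$ to every lane vertex, and let $k$ be one more than the number of leaves.

The graph is series-parallel. In the natural drawing, all hubs are on the outer face, and removing them exposes every other vertex. Also, $n=N+1+2Nq^2(3B+1)$. Properties 1 and 2 of Theorem 2 follow.

### 5.2. Plans and Separators

Let $\Omega$ be the set of pairs $(y,\ell)$, where $y$ is as above and $\ell\in(\mathbb F_q^2)^N$. Let $P(y,\ell)$ be the $a,b$-path that crosses each bundle $u$ on lane $\ell_u$ with population $X_u(y)$. Its total population is $U$.

Assign this path to center $b$, make every leaf a center, and assign every remaining vertex to its leaf. The result is a feasible plan. For an $a,b$-inequality (1), its slack at this plan is $|P(y,\ell)\cap C|-1$.

Now fix a vector $y^*$, to be chosen later, and set

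$$Y_u=X_u(y^*)+[u\text{ is the apex}].$$

A *typing* gives each lane one of the $B+2$ *types* $\ast,\mathrm{eq},0,\dots,B-1$. It defines a vertex set $C$ that contains the following vertices from each lane of bundle $u$.

- Type $\ast$: the first joint.
- Type eq: the light vertices in the positions where $Y_u$ has bit 1.
- Type $j$, when bit $j$ of $Y_u$ is 0: the light vertices in position $j$ and in the higher positions where $Y_u$ has bit 1.
- Type $j$, when bit $j$ of $Y_u$ is 1: the same vertices as for type eq.

If $X_u(y)\ge Y_u$, the *proper type* for $u$ at $y$ is eq when the two numbers are equal. Otherwise, it is the highest bit position in which they differ.

**Lemma 4.** *For every typing, $C$ is a length-$U$ $a,b$-separator. Within bundle $u$, the path $P(y,\ell)$ meets $C$ exactly once if $\ell_u$ has type $\ast$. It avoids $C$ there if $X_u(y)\ge Y_u$ and $\ell_u$ has the proper type.*

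**Proof.** Any traversal of bundle $u$ that avoids $C$ has population at least $Y_u$, and $\sum_uY_u=U_0+1$. The other statements follow directly from the definition of $C$. □

### 5.3. Decomposing a Small Formulation

Suppose that a system of size $R<n^{g/7}$ is as strong as LCUT. Then $R+1\le q^{g/2}/2$. Fix a lift of each plan from Section 5.2. By Farkas' lemma, the slack of (1) is a nonnegative combination of the $R$ slacks of the system and the constant 1. Hence there are nonnegative functions $\alpha_r$ and $\beta_r$ such that

$$|P(y,\ell)\cap C|-1=\sum_{r=0}^R\alpha_r(y,\ell)\,\beta_r(C)\tag{5}$$

for all $(y,\ell)\in\Omega$ and all length-$U$ $a,b$-separators $C$.

The *density* of a subset of a finite set is the fraction of that set which it occupies.

**Lemma 5.** *Every subset of $(\mathbb F_q^2)^N$ can be partitioned into a remainder of density less than $q^{-g/2}$ and* pieces *with the following property. Each piece has a* core *$D$ of at most $g$ coordinates on which it is constant. For every set $J$ of coordinates disjoint from $D$, any given value of $\ell_J$ occurs in at most a $q^{-3|J|/2}$ fraction of the piece.*

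**Proof.** Repeat the following step while the remaining set has density at least $q^{-g/2}$. Among all subcubes obtained by fixing a set $D$ of coordinates, choose one that maximizes $q^{-|D|/2}$ times the density of the remaining set in that subcube. Remove their intersection as a piece.

Comparison with the empty set of coordinates gives $|D|\le g$. Comparison with $D\cup J$ bounds the stated fraction by $q^{|J|/2}q^{-2|J|}$. □

Apply Lemma 5 to $\{\ell:\alpha_r(y,\ell)>0\}$ for every $r$ and $y$. Let $\Omega_0$ consist of the pairs $(y,\ell)$ such that $\ell$ lies in none of the $R+1$ remainders for $y$. Its density in $\Omega$ is at least $1/2$.

On $\Omega_0$, write $\alpha_r=\sum_{|D|\le g}\alpha_{r,D}$. Here $\alpha_{r,D}(y,\ell)$ equals $\alpha_r(y,\ell)$ if $\ell$ lies in a piece for $(r,y)$ with core $D$, and it is zero otherwise.

Let $\mathcal F$ be the space of functions on $\Omega_0$ spanned by the constant 1, the functions $\alpha_{r,D}$, and the indicators $\chi_v=[v\in P(y,\ell)]$ for $v\in V$. By (4),

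$$\dim\mathcal F\le1+(R+1)(N+1)^g+n\le q^{3g/5}.\tag{6}$$

### 5.4. Population Transfers That the Formulation Cannot Detect

Let $t\in\{0,\dots,K\}^{\mathcal A}$. Say that $y$ has *profile* $t$ if the following holds for every arc $e$:

- if $t_e=0$, then $y_e=y_e^*$;
- if $t_e\ge1$, then $y_e>y_e^*$, and the highest bit in which they differ is bit $t_e-1$.

**Lemma 6.** *There are a vector $y^*$, a set $\mathcal L\subseteq(\mathbb F_q^2)^N$ of density at least $1/4$, and linear maps $T_t$ from $\mathcal F$ to functions on $\mathcal L$ with the following properties.*

*(a) Each value $(T_tf)(\ell)$ is a linear combination, with coefficients independent of $f$, of values $f(y,\ell)$ such that $(y,\ell)\in\Omega_0$ and $y$ has profile $t$. Moreover, $(T_0f)(\ell)=f(y^*,\ell)$.*

*(b) For every arc $e$, with the other coordinates of $t$ fixed, the sum of $T_t$ over $t_e=1,\dots,K$ equals $T_t$ at $t_e=0$.*

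**Proof.** We eliminate the variables $y_e$ one at a time, beginning with the domain $\Omega_0$ and the identity map. We maintain (a) and (b) for the arcs eliminated so far.

At a given stage, let $\mathcal F'$ be the span of the images of all current maps. Its dimension is at most $q^g(K+1)^{N^2}$. Let $e$ be the next arc. A *fiber* is obtained from the current domain by fixing every remaining variable except $y_e$.

Call a point *dependent* if evaluation at that point, as a functional on $\mathcal F'$, is a linear combination of evaluations at points of its fiber with larger $y_e$. Evaluations at the other points of a fiber are linearly independent. Each fiber therefore has at most $\dim\mathcal F'$ points that are not dependent.

Choose $y_e^*$ to maximize the number of dependent points with $y_e=y_e^*$. The new domain consists of the values $\zeta$ of the other variables for which $(y_e^*,\zeta)$ is dependent. By averaging and (3), the density falls by at most $\dim\mathcal F'/H\le1/(4N^2)$.

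For each such $\zeta$, fix coefficients, supported on the old domain, such that

$$f(y_e^*,\zeta)=\sum_{y_e>y_e^*}c(y_e,\zeta)f(y_e,\zeta)\qquad\forall f\in\mathcal F'.$$

Let $(E_0f)(\zeta)$ be the left side. For $j\ge1$, let $(E_jf)(\zeta)$ be the part of the right side in which the highest bit where $y_e$ and $y_e^*$ differ is bit $j-1$. The new maps are the compositions $E_jT_t$.

Property (a) is preserved. Property (b) holds for $e$ because $\sum_{j\ge1}E_j=E_0$ on $\mathcal F'$, and it persists for earlier arcs by linearity. After at most $N^2$ stages, the density is at least $1/4$. □

### 5.5. Hiding the Types

Assign distinct directions in $\mathbb F_q^2$ to the $B+1$ types other than eq. A vector $\ell^*$ then *prescribes* types for some lanes. In bundle $u$, lane $\ell_u^*$ has type eq. The other lanes on the line through $\ell_u^*$ in the direction of type $\tau$ have type $\tau$.

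For $z\in\{0,1\}^N$, let $W(z)$ consist of

- every node $u$ with $z_u=1$ that has no predecessor $v$ with $z_v=1$, and
- the apex, if its value in $z$ is 0.

The set $W(z)$ is nonempty: if the apex has value 1, consider a node $(i,j)$ of value 1 with $i$ as large as possible.

**Definition 2.** A pair $(y,\ell)\in\Omega_0$ *fits* $z$ if

1. $X_u(y)\ge Y_u$ for every $u\ne\min W(z)$;
2. for $u\in W(z)$, lane $\ell_u$ has the prescribed type $\ast$;
3. for $u\notin W(z)$, lane $\ell_u$ has a prescribed type, and this type is proper for $u$ at $y$.

**Lemma 7.** *There are a vector $\ell^*$ and linear functionals $\mu_z$ on $\mathcal F$, for $z\in\{0,1\}^N$, such that*

*(a) $\mu_z(f)=0$ whenever $f$ vanishes on all pairs that fit $z$;*

*(b) for each $f\in\mathcal F$, the function $z\mapsto\mu_z(f)$ is a polynomial of degree at most $3g$;*

*(c) $\mu_z(1)=1$.*

**Proof.** Extend functions on $\mathcal L$ by zero to $(\mathbb F_q^2)^N$. For $\tau\ne\mathrm{eq}$, let $(J_{u,\tau}\varphi)(\ell)$ be the sum of $\varphi$ as coordinate $u$ runs over the line through $\ell_u$ in the direction of $\tau$. Set $J_{u,\mathrm{eq}}=0$. A product of such operators over $s$ distinct nodes has rank at most $q^{2N-s}$.

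We seek a function $\xi$ supported on $\mathcal L$ such that

$$\Big(\prod_{u\in S}J_{u,\tau_u}\Big)(\xi\cdot T_tf)=0.\tag{7}$$

We impose (7) for every nonempty node set $S$, all types $\tau_u\ne\mathrm{eq}$, and every $t$ that vanishes outside the pyramid arcs entering $S$. When $|S|\le g$, we impose it only for $f=1$. When $|S|>g$, we impose it for all $f\in\mathcal F$.

Let $\eta=N(B+1)(K+1)^2/q$, which is at most $q^{-4/5}$. By (6), these conditions on $\xi$ have total rank at most

$$q^{2N}\Big(\sum_{s\ge1}\eta^s+q^{3g/5}\sum_{s>g}\eta^s\Big)\le4\eta\,q^{2N}<|\mathcal L|.$$

A nonzero solution therefore exists. Scale it and choose $\ell^*$ so that $\xi(\ell^*)=1$.

Given $z$, call a pyramid arc *active* if its tail has value 1. Call an extra arc *active* if it goes from $\min W(z)$ to another node of $W(z)$. Let $\mathcal T(z)$ be the set of profiles that are nonzero exactly on the active arcs.

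**Claim 1.** *Let $y$ have profile $t\in\mathcal T(z)$. Then $X_u(y)\ge Y_u$ for all $u\ne\min W(z)$. For $u\notin W(z)$, the proper type is determined by the values of $t$ on the pyramid arcs entering $u$.*

**Proof.** Write $X_u(y)$ and $Y_u$ in base $H$, allowing an arbitrary coefficient at the top level $2h-1$. No carries occur below this level.

If $u\in W(z)$ and $u\ne\min W(z)$, then one active extra arc enters $u$ and none leaves it. The top coefficient of $X_u(y)$ is larger, so $X_u(y)>Y_u$.

If $u\notin W(z)$, the top coefficients agree. Suppose that an active pyramid arc enters $u$. The highest differing digit then belongs to the active entering arc $e$ of highest level. This digit is larger in $X_u(y)$, and the proper type is $K\operatorname{lev}(e)+t_e-1$.

If no active pyramid arc enters $u\notin W(z)$, then $z_u=0$ and $u$ is not the apex. No arc at $u$ is active, so $X_u(y)=Y_u$. ■

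Let $\tau_u(z,t)=\ast$ for $u\in W(z)$. For all other $u$, let $\tau_u(z,t)$ be the proper type from Claim 1. Define

$$\mu_z(f)=\sum_{t\in\mathcal T(z)}\Big(\prod_u\big(I-J_{u,\tau_u(z,t)}\big)(\xi\cdot T_tf)\Big)(\ell^*).$$

When evaluated at $\ell_u^*$, the operator $I-J_{u,\tau}$ uses only lanes of prescribed type $\tau$. Together with Lemma 6(a) and Claim 1, this proves (a).

Expand the product as a signed sum over node sets $S$. The operator in the term for $S$ depends on $t$ only through the pyramid arcs entering $S$. By Lemma 6(b), summing over any other coordinate of $t$ has the effect of setting that coordinate to zero, whether or not its arc is active.

The term for $S$ thus depends on $z$ only through $S$ and its predecessors, which are at most $3|S|$ nodes. By (7), the term vanishes if $|S|>g$. This proves (b). For $f=1$, only $S=\emptyset$ remains, and its term is $\xi(\ell^*)(T_01)(\ell^*)=1$. This proves (c). □

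### 5.6. Choosing the Separator

**Lemma 8.** *The prescribed types extend to a typing with the following property. For every piece from Section 5.3 and every assignment of target types to the nodes outside its core, some member of the piece has lanes of exactly those types at those nodes.*

**Proof.** Give each unprescribed lane an independent, uniformly random type. Fix a piece and a target assignment, and call the nodes outside the core *free*.

Discard the members of the piece that use a prescribed lane at a free node. They form at most an $N(B+1)q\cdot q^{-3/2}\le1/2$ fraction. Among the other members, any given value on a nonempty set $J$ of free nodes occurs with frequency at most $(2q^{-3/2})^{|J|}$.

For each remaining member, consider the event that all of its free lanes receive their target types. Let $m$ be the sum of the probabilities of these events. Let $\overline\Delta$ be the sum of their joint probabilities over ordered pairs of members that share a free lane, including equal pairs. Janson's inequality (Janson et al. 2000, Chapter 2) states that no event occurs with probability at most $\exp(-m^2/(2\overline\Delta))$.

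Group the pairs by the set $J$ of free nodes on which they agree. This gives

$$\frac{\overline\Delta}{m^2}\le\sum_{J\ne\emptyset}\big(2(B+2)q^{-3/2}\big)^{|J|}\le4N(B+2)q^{-3/2}\le4q^{-7/5}.$$

The failure probability is therefore at most $e^{-q}$. The number of choices of a piece and a target is at most $(R+1)H^{N^2}q^{2N}(B+2)^N$, which is less than $e^q$ by (4). A union bound completes the proof. □

The last lemma is proved in Appendix B.

**Lemma 9.** *There is a linear functional $\Lambda$ on the polynomial functions of degree at most $3g$ on $\{0,1\}^N$ such that $\Lambda(1)=1$ and the following holds. If $|D|\le g$ and $Q(z)=0$ whenever $W(z)\cap D=\emptyset$, then $\Lambda(Q)=0$.*

**Proof of Theorem 2.** Let $C$ be the separator defined by $y^*$ and the typing of Lemma 8. On $\Omega_0$, equation (5) reads

$$1=\sum_{v\in C}\chi_v-\sum_{r,D}\beta_r(C)\,\alpha_{r,D}.\tag{8}$$

Apply the linear functional $f\mapsto\Lambda(z\mapsto\mu_z(f))$, which is well defined by Lemma 7(b). The left side becomes 1. We show that every term on the right becomes 0.

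First, let $v\in C$ lie in bundle $u$. If $u\notin W(z)$, then Lemma 4 shows that $\chi_v$ vanishes on all pairs that fit $z$. Lemma 7(a) and Lemma 9, with $D=\{u\}$, show that this term becomes 0.

Next, suppose that $\beta_r(C)>0$ and $W(z)\cap D=\emptyset$. We claim that $\alpha_{r,D}$ vanishes on all pairs that fit $z$. Otherwise, some fitting pair $(y,\ell)$ has $\ell$ in a piece for $(r,y)$ with core $D$. Its lanes at the nodes of $D$ have proper types. The node $u^*=\min W(z)$ is outside $D$, and every node other than $u^*$ has a proper type at $y$.

By Lemma 8, the piece contains a vector $\ell'$ whose lane at $u^*$ has type $\ast$ and whose other lanes all have proper types. Lemma 4 gives $|P(y,\ell')\cap C|=1$. But $\alpha_r(y,\ell')\beta_r(C)>0$, which contradicts (5). This proves the claim, and Lemmas 7(a) and 9 show that the term becomes 0.

Equation (8) thus yields $1=0$. Hence $R\ge n^{g/7}$. □

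## 6. Conclusion

On the outerplanar graphs for which LCUT was shown to be hard to separate, a model at least as strong has quasi-polynomial size. With one more layer of vertices, and still at treewidth two, no such linear model exists in general. Thus LCUT has no polynomial-size counterpart to MCF on planar graphs.

The lower bound is asymptotic and uses specially chosen populations. It concerns models that imply (1) exactly, and it says nothing about models that imply (1) up to a tolerance. We also make no claim that FORM is practical.

Three questions remain. For planar instances with $U\le n^\gamma$, the best exponent of $n$ lies between $\Omega(\sqrt\gamma)$ and $\gamma+3$, and we have not determined it. We do not know whether polynomial size suffices on outerplanar graphs. Finally, our proof needs many lanes in each bundle, so it does not settle the case of a bounded number of lanes.

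## Appendix A. Proof of Proposition 1

Complementing the variables in the result of Pokutta and Van Vyve (2013) gives nonnegative integers $w_1,\dots,w_r$ and $U$ with the following property. The convex hull of the *covers*, that is, the sets $I$ with $w(I)>U$, needs size $2^{\Omega(\sqrt r)}$. We may assume that all $w_i\le U$. Indeed, adding an item of weight $\max_iw_i$ and raising $U$ by the same amount retains the original polytope as a face.

Take one chain of $r$ four-cycles with end joints $a$ and $b$. Give the heavy vertices populations $w_i$, and give all other vertices population zero. Set $L=0$, $k=n-1$, and $\varepsilon=1/(2r)$.

For $s\in[0,1]^r$, define $x(s)$ as follows. Let $x_{bb}=1$. Let $x_{vb}$ equal $\varepsilon$ at the other joints, $\varepsilon s_i$ at light vertex $i$, and $\varepsilon(1-s_i)$ at heavy vertex $i$. Let $x_{vv}=1-x_{vb}$ for $v\ne b$, and let all other entries be zero. Then $x(s)\in\mathcal P_{\rm HESS}$.

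We claim that $x(s)\in\mathcal P_{\rm LCUT}$ exactly when $s(I)\ge1$ for every cover $I$. Necessity holds because the light vertices indexed by a cover form a length-$U$ $a,b$-separator.

For sufficiency, only the inequalities with center $b$ need checking. Let $C$ be a length-$U$ $v,b$-separator. If $C$ contains a joint or both vertices of a position, the right side of (1) is at least $\varepsilon\ge x_{vb}$. Otherwise, let $I$ index the light vertices of $C$ in the positions strictly between $v$ and $b$. If $v$ is heavy vertex $i$, then $I\cup\{i\}$ is a cover, so $s(I)\ge1-s_i$. For any other $v$, the set $I$ is a cover. In both cases, (1) holds.

A system of size $R$ for $\mathcal P_{\rm LCUT}$ therefore gives one of size $R+O(r)$ for $\{s\ge0:s(I)\ge1\text{ for all covers }I\}$. By linear programming duality (Martin 1991), the blocker of this polyhedron also has a system of size $R+O(r)$. Intersecting the blocker with $[0,1]^r$ gives the convex hull of the covers. Since $n=3r+1$, the proposition follows. □

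## Appendix B. Proof of Lemma 9

Consider the following game on the pyramid, starting with no pebbles. A pebble may be placed on a node or removed from it when all of its predecessors carry pebbles. Call a node set *reachable* if it can be obtained with at most $6g+1$ pebbles present at any time.

Pebbling the apex of a pyramid with $h$ rows requires at least $h$ pebbles, even when removal is unrestricted (Cook 1974). Since $h=6g+2$, no reachable set contains the apex.

The functions $m_S=\prod_{u\in S}(1-z_u)$ with $|S|\le6g+1$ form a basis for the polynomial functions of degree at most $6g+1$. Define $\Lambda(m_S)=[S\text{ is reachable}]$. Then $\Lambda(1)=1$.

The *clauses* are the polynomial $1-z_{\rm apex}$ and the polynomials $z_um_{\operatorname{pred}(u)}$, where $\operatorname{pred}(u)$ is the set of predecessors of $u$. We have $\Lambda(\pi m_S)=0$ for every clause $\pi$ with $\deg\pi+|S|\le6g+1$. For the first clause, this holds because $S\cup\{\text{apex}\}$ is not reachable. For the others,

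$$\pi m_S=m_{S\cup\operatorname{pred}(u)}-m_{S\cup\operatorname{pred}(u)\cup\{u\}},$$

and the two sets are equal or differ by one legal move.

Let $\pi_1,\dots,\pi_d$ be the clauses of the nodes in $D$, including both apex clauses if the apex is in $D$. Their degrees sum to at most $3g+1$, and they all vanish exactly when $W(z)\cap D=\emptyset$. Hence

$$Q=Q\Big(1-\prod_i(1-\pi_i)\Big)=\sum_i\pi_i\,Q\prod_{j<i}(1-\pi_j).$$

In each summand, the degrees of the factors add up to at most $6g+1$. Therefore $\Lambda(Q)=0$. □
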